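\documentclass{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ree}{\mathbb{R}}
\newcommand{\Cee}{\mathbb{C}}
\newcommand{\Pee}{\mathbb{P}}

\begin{document}

\title{\LARGE\bf Short Proofs of the Reachability and Observability Properties of the Direct Realization of Discrete-Time LPV Input-Output Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
A discrete-time linear parameter-varying (LPV) input-output model has a direct state-space realization whose state lists past outputs and inputs. Kon et al.\ proved that it is 1) structurally reachable if a coprimeness condition and a well-posedness condition hold at some constant scheduling value, and 2) always reconstructible, but never observable when the state contains both outputs and inputs. This paper gives short, self-contained proofs of these multivariable results. The kernel of the Hautus matrix consists of the geometric sequences that satisfy the model, so one dimension count yields both reachability conditions, without matrix reductions. The sequences with ratio zero supply the unobservable states. Two examples illustrate the argument.

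\section{Introduction}
Linear parameter-varying (LPV) input-output (IO) models are linear difference equations whose coefficients depend on a scheduling signal. They are convenient for identification, whereas most tools for analysis and control require a state-space model. Storing past outputs and inputs in the state provides such a model and leaves the scheduling dependency unchanged. Since this direct realization need not be minimal, its reachability and observability have to be examined.

For linear time-invariant (LTI) models, the link between reachability of this realization and coprimeness is classical \cite[Lemma 3.4.7]{GS}, \cite{WY}, and it has returned in data-driven control. In \cite[Lemma 2]{Li}, a multivariable realization derived from a minimal state-space model is shown to be reachable exactly when the model order is the number of outputs times the observability index. For one output and equal input and output lags, the proof of \cite[Proposition 2]{Lee} states, without derivation, that the unreachable modes are the common roots of the two forward-shift polynomials of the model.

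The multivariable LPV case is treated by Kon, T\'oth, van de Wijdeven, Heertjes and Oomen \cite{Kon}. Their reachability proof, modeled on \cite{GS}, applies the Popov--Belevitch--Hautus (PBH) test. It reduces the PBH matrix by block column operations for nonzero eigenvalues, and by separate block row operations for the zero eigenvalue. Their unobservability proof transforms the observability matrix by a recursion and then bounds its rank in four cases.

The aim of this paper is to prove the same theorems without these computations. The contributions are as follows.
\begin{itemize}[topsep=2pt,noitemsep]
\item[C1] The reachability theorem \cite[Theorem 3]{Kon}, which assumes coprimeness and well-posedness at one constant scheduling value, is obtained by comparing the dimensions of two kernels. One argument covers all eigenvalues and all model orders, and shows that the conditions are also necessary for reachability at that value (Section~\ref{sec:reach}).
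\item[C2] Unobservability for a state containing both outputs and inputs \cite[Theorem 11]{Kon} is obtained, for every scheduling signal, from a single kernel vector. The description of the unobservable subspace and reconstructability \cite[Theorem 9]{Kon} are read off from the state update (Section~\ref{sec:obs}).
\end{itemize}

The use of the PBH test is shared with \cite{Kon}, and the forward-shift polynomials are those of \cite{Lee}. That null vectors of a companion pencil are geometric sequences is a standard fact about matrix polynomials \cite{MMMM}, \cite[Section 3.1]{DMQV}. The simplification offered here is to apply that idea to the \emph{right} kernel of the PBH matrix, so that its row rank follows from counting columns. No result from these works is assumed below.

\subsubsection*{Notation}
$\col(\cdot)$ stacks its arguments vertically, and $\sigma^0=1$ for every $\sigma\in\Cee$, including $\sigma=0$.

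\section{Problem Formulation}
Consider the model
\begin{equation}\label{eq:io}
\sum_{i=0}^{n}A_i(p_k)\,y_{k-i}=\sum_{i=0}^{m}B_i(p_k)\,u_{k-i},\qquad A_0=I,
\end{equation}
with output $y_k\in\Ree^{n_y}$, input $u_k\in\Ree^{n_u}$, scheduling $p_k\in\Pee$, and arbitrary real matrix functions $A_1,\dots,A_n$, $B_0,\dots,B_m$ on $\Pee$. Here $n_y,n_u\ge1$, and the lags $n,m\ge0$ are not both zero. In the notation of \cite{Kon}, $n=n_a$ and $m=n_b-1$. Let $\ell=\max(n,m)$.

The state of the direct realization is
\begin{equation}\label{eq:state}
x_k=\col(y_{k-1},\dots,y_{k-n},\,u_{k-1},\dots,u_{k-m})\in\Ree^{n_x},\qquad n_x=nn_y+mn_u,
\end{equation}
and the samples in the initial state are arbitrary. One time step computes $y_k$ from \eqref{eq:io}, discards the oldest samples, and stores $y_k$ and $u_k$. In matrix form,
\begin{equation}\label{eq:ss}
\begin{aligned}
y_k&=\Hcal(p_k)x_k+B_0(p_k)u_k,\\
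x_{k+1}&=Sx_k+E_yy_k+E_uu_k=\Fcal(p_k)x_k+\Gcal(p_k)u_k,
\end{aligned}
\end{equation}
with $\Hcal=\begin{bmatrix}-A_1&\cdots&-A_n&B_1&\cdots&B_m\end{bmatrix}$, $\Fcal=S+E_y\Hcal$ and $\Gcal=E_yB_0+E_u$. The matrix $S$ moves both lists in \eqref{eq:state} down by one block, dropping their last blocks and setting their first blocks to zero. The matrices $E_y$ and $E_u$ write into these first blocks, with $E_y=0$ if $n=0$ and $E_u=0$ if $m=0$.

The problem is to decide reachability, observability and reconstructability of \eqref{eq:ss} from the coefficients of \eqref{eq:io}.

\section{Reachability}\label{sec:reach}
This section contains contribution C1. The terminology is that of \cite{Kon}.

\begin{definition}
Realization \eqref{eq:ss} is $k$-reachable along a scheduling signal $p$ if, from any starting time, every state can be steered to every state in $k$ steps. It is structurally $k$-reachable if this holds for some $p$, and completely $k$-reachable if it holds for all $p$.
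\end{definition}

For constant scheduling, \eqref{eq:ss} is an LTI system and the PBH test \cite{Hautus} applies. Its usual proof is included to keep the paper self-contained.

\begin{lemma}\label{lem:pbh}
A real LTI system $x_{k+1}=\Fcal x_k+\Gcal u_k$ of dimension $n_x$ is $n_x$-reachable if and only if $\begin{bmatrix}\Fcal-\sigma I&\Gcal\end{bmatrix}$ has full row rank for every $\sigma\in\Cee$.
\end{lemma}
\begin{proof}
Reachability in $n_x$ steps means that the complex left kernel $W$ of $\begin{bmatrix}\Gcal&\Fcal\Gcal&\cdots&\Fcal^{n_x-1}\Gcal\end{bmatrix}$ is $\{0\}$. By the Cayley--Hamilton theorem, $W\Fcal\subseteq W$. Hence, if $W\ne\{0\}$, it contains some $w\neq0$ with $w\Fcal=\sigma w$ and $w\Gcal=0$. Conversely, every such $w$ lies in $W$.
\end{proof}

The next theorem contains \cite[Theorem 3]{Kon}, which is its last assertion for $n,m\ge1$.

\begin{theorem}\label{th:reach}
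Realization \eqref{eq:ss} is $n_x$-reachable along the constant signal $p_k=\bar p\in\Pee$ if and only if
\begin{subequations}\label{eq:cond}
\begin{align}
&\rank\begin{bmatrix}\sum_{i=0}^{n}\sigma^{-i}A_i(\bar p)&\ \sum_{i=0}^{m}\sigma^{-i}B_i(\bar p)\end{bmatrix}=n_y\quad\forall\sigma\in\Cee\setminus\{0\},\label{eq:coprime}\\
&\rank\begin{bmatrix}-A_n(\bar p)&B_m(\bar p)\end{bmatrix}=n_y.\label{eq:wellposed}
\end{align}
\end{subequations}
In particular, \eqref{eq:ss} is structurally $n_x$-reachable if \eqref{eq:cond} holds for some $\bar p\in\Pee$.
\end{theorem}
\begin{proof}
Omit the argument $\bar p$, fix $\sigma\in\Cee$, and define
\[
M(\sigma)=\begin{bmatrix}\sum_{i=0}^{n}\sigma^{n-i}A_i&\ -\sum_{i=0}^{m}\sigma^{m-i}B_i\end{bmatrix}\in\Cee^{n_y\times(n_y+n_u)}.
\]
Since \eqref{eq:io} determines $y_0$, a complex pair $(x_0,u_0)$ is the same as a list of samples $y_{-n},\dots,y_0$, $u_{-m},\dots,u_0$ that satisfies \eqref{eq:io} at $k=0$. The pair lies in $\ker\begin{bmatrix}\Fcal-\sigma I&\Gcal\end{bmatrix}$ exactly when $x_1=\sigma x_0$. By \eqref{eq:state}, this says that each sample is $\sigma$ times the preceding one:
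\begin{equation}\label{eq:geom}
y_{-i}=\sigma^{n-i}\eta\quad(0\le i\le n),\qquad u_{-i}=\sigma^{m-i}\nu\quad(0\le i\le m),
\end{equation}
where $\eta=y_{-n}$ and $\nu=u_{-m}$. For a list of the form \eqref{eq:geom}, equation \eqref{eq:io} at $k=0$ reads $M(\sigma)\col(\eta,\nu)=0$. Therefore
\begin{equation}\label{eq:dim}
\dim\ker\begin{bmatrix}\Fcal-\sigma I&\Gcal\end{bmatrix}=\dim\ker M(\sigma).
\end{equation}
Both matrices have $n_u$ more columns than rows, so one has full row rank if and only if the other does.

For $\sigma\ne0$, $M(\sigma)$ is the matrix in \eqref{eq:coprime} with its block columns scaled by $\sigma^n$ and $-\sigma^m$, and $-M(0)$ is the matrix in \eqref{eq:wellposed}. Lemma~\ref{lem:pbh} completes the proof.
\end{proof}

The coprimeness condition \eqref{eq:coprime} and the well-posedness condition \eqref{eq:wellposed} are thus a single requirement: $M(\sigma)$ has full row rank on all of $\Cee$. As in \cite{Kon}, necessity concerns constant scheduling only, and \eqref{eq:cond} is not claimed to be necessary for structural reachability. The results for special orders \cite[Corollaries 4 and 5]{Kon} follow at once.

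\begin{corollary}\label{cor:reach}
If $m=0$ and $\rank B_0(\bar p)=n_y$ for some $\bar p\in\Pee$, then \eqref{eq:ss} is structurally $n_x$-reachable. If $n=0$, then it is completely $n_x$-reachable.
\end{corollary}
\begin{proof}
Both matrices in \eqref{eq:cond} contain the block $B_0(\bar p)$ if $m=0$, and the block $\pm I$ if $n=0$. In the latter case, $\Fcal=S$ and $\Gcal=E_u$ do not depend on $p$.
\end{proof}

\section{Observability and Reconstructability}\label{sec:obs}
This section contains contribution C2. The scheduling signal is now arbitrary, and the starting time is labeled $0$ in the proofs.

\begin{definition}
Realization \eqref{eq:ss} is $k$-observable along $p$ if, for any starting time $t$, the data $\{u_j,y_j\}_{j=t}^{t+k-1}$ determine $x_t$. It is $k$-reconstructible along $p$ if these data determine $x_{t+k}$. Either property is called structural if it holds for some $p$, and complete if it holds for all $p$.
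\end{definition}

The observability matrix $\Ocal_k$, with block rows $\Hcal(p_j)\Fcal(p_{j-1})\cdots\Fcal(p_0)$ for $0\le j<k$, maps $x_0$ to $\col(y_0,\dots,y_{k-1})$ under zero input. By linearity, the data determine $x_0$ if and only if $\ker\Ocal_k=\{0\}$.

Reconstructability is considered first. The argument appears in \cite{Kon} as intuition following Theorem 9 there, and it is already a complete proof.

\begin{theorem}\label{th:recon}
Realization \eqref{eq:ss} is completely $\ell$-reconstructible.
\end{theorem}
\begin{proof}
By \eqref{eq:state}, every block of $x_\ell$ is one of the samples $y_0,\dots,y_{\ell-1}$, $u_0,\dots,u_{\ell-1}$.
\end{proof}

In particular, under zero input, every state in $\ker\Ocal_\ell$ reaches zero within $\ell$ steps. The next theorem is \cite[Theorem 11]{Kon}. Its unobservable state is the sequence \eqref{eq:geom} with $\sigma=0$.

\begin{theorem}\label{th:obs}
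Let $n,m\ge1$. For every scheduling signal $p$ and every $k\ge1$, it holds that $\rank\Ocal_k<n_x$, so \eqref{eq:ss} is not observable. Moreover,
\begin{equation}\label{eq:ker}
\ker\Ocal_k=\ker\col\big(\Hcal(p_0),\,\Hcal(p_1)S,\,\dots,\,\Hcal(p_{k-1})S^{k-1}\big).
\end{equation}
\end{theorem}
\begin{proof}
Take zero input. The matrix $\begin{bmatrix}-A_n(p_0)&B_m(p_0)\end{bmatrix}$ has more columns than rows, so it annihilates some real vector $\col(\eta,\nu)\neq0$. Let $x_0\ne0$ be the state with $y_{-n}=\eta$, $u_{-m}=\nu$ and all other samples zero. Then $y_0=0$. The update discards $\eta$ and $\nu$, so $x_1=0$ and all later outputs vanish as well. Hence $x_0\in\ker\Ocal_k$.

For any $x_0$, if $y_0=\dots=y_{j-1}=0$, then \eqref{eq:ss} gives $x_j=S^jx_0$ and $y_j=\Hcal(p_j)S^jx_0$. Induction on $j$ gives both inclusions in \eqref{eq:ker}.
\end{proof}

The matrix on the right of \eqref{eq:ker} is called $\bar\Ocal_k$ in \cite{Kon}. The observation that a state with zero output is merely shifted is used there to prove reconstructability; here it replaces the transformation of $\Ocal_k$.

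When the state holds only outputs or only inputs, the matrix acting on its oldest sample need not be wide. This gives \cite[Corollaries 12 and 13]{Kon}, with necessity added to the rank conditions of the second.

\begin{corollary}\label{cor:obs}
Let $m=0$ and $D=A_n$, or let $n=0$ and $D=B_m$. Then \eqref{eq:ss} is structurally (completely) $\ell$-observable if and only if $D(\bar p)$ has full column rank for some (all) $\bar p\in\Pee$. If $n=0$ and $n_y<n_u$, it is not structurally $k$-observable for any $k$.
\end{corollary}
\begin{proof}
Suppose $D(p_0)\xi=0$ with $\xi\ne0$. Under zero input, the state whose only nonzero block is an oldest sample $\xi$ gives $y_0=0$ and $x_1=0$, so it lies in every $\ker\Ocal_k$. This proves necessity and the last assertion.

Conversely, suppose each $D(p_j)$ has full column rank. Together, $x_{j+1}$, $y_j$ and $u_j$ contain all samples in \eqref{eq:io} at time $j$ except the oldest sample of $x_j$, which \eqref{eq:io} then determines. The data determine $x_\ell$ by Theorem~\ref{th:recon}, and hence $x_{\ell-1},\dots,x_0$. For the structural statement, take $p$ constant.
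\end{proof}

\section{Examples}
\subsection{A scheduled pole-zero cancellation}
Consider the model of \cite[Section 5.1]{Kon},
\[
y_k+2p_ky_{k-1}+p_k^2y_{k-2}=p_ku_k+p_k^{-1}u_{k-1},\qquad \Pee=[1,\infty).
\]
Here $M(\sigma)=\begin{bmatrix}(\sigma+\bar p)^2&-(\bar p\sigma+\bar p^{-1})\end{bmatrix}$, whose entries have a common root only if $\bar p^3=1$. The realization is therefore reachable along every constant $\bar p>1$, and not along $\bar p=1$. For any scheduling signal, the proof of Theorem~\ref{th:obs} produces the unobservable state $x_0=\col(0,1,p_0^3)$.

\subsection{A model without delayed inputs}
Let $n=1$, $m=0$, and
\[
A_1=\begin{bmatrix}0&0\\-1&0\end{bmatrix},\qquad B_0=\begin{bmatrix}1\\0\end{bmatrix},\qquad\text{so that}\qquad
M(\sigma)=\begin{bmatrix}\sigma&0&-1\\-1&\sigma&0\end{bmatrix}.
\]
The first and third columns of $M(\sigma)$ have determinant $-1$, so the realization is reachable; indeed, $\begin{bmatrix}\Gcal&\Fcal\Gcal\end{bmatrix}=I$. Yet $\rank B_0<n_y$. The sufficient condition of Corollary~\ref{cor:reach} is thus not necessary even for LTI models, contrary to a remark in \cite[Section 5.2]{Kon}. The exact LTI condition is \eqref{eq:cond}.

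\section{Conclusion}
For constant scheduling, the kernel of the PBH matrix of the direct realization consists of the geometric sequences that satisfy the IO model. Counting them shows that coprimeness and well-posedness together are equivalent to reachability at that scheduling value, and hence sufficient for structural reachability. If the state contains both outputs and inputs, the sequences with ratio zero give an unobservable state along every scheduling signal. Reconstructability follows from the definition of the state.

\end{document}
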